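# HOW MUCH THE PROJECTION CAN GAIN IN KERNEL MAXIMUM CORRENTROPY GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained, on one fixed regression problem, by projecting the last iterate of kernel gradient descent for the maximum correntropy criterion. The problems have a bounded response, a noise variance bounded below, an approximation error of exact order $\lambda^\beta$ and eigenvalues of exact order $n^{-1/p}$, where $0<\beta,p<1$. The parameters of the algorithm are deterministic. For $\beta+p\ge1$, Hu's bound with $m$ samples is nearly $m^{-\beta/(\beta+p)}$. In this range, and with a scaling parameter at least as large as the sum of the step sizes, we show that no problem admits a better exponent without the projection. With the projection, $\beta$ can be replaced by $\beta(2-\beta)$ and by nothing larger: the lower bound holds for every problem, and a constructed problem attains it up to logarithms. A smaller scaling parameter can break this barrier. For all $\beta,p$ we construct a problem with noise $\pm1/2$ on which suitably tuned, projected correntropy descent has error at most $m^{-1/(1+p)+o(1)}$. This is polynomially smaller than the error of projected least squares descent on the same problem, at any stopping time.

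## 1. Introduction

The maximum correntropy criterion (MCC) comes from information theoretic learning [12], and replaces least squares when the data may contain outliers. Consider the regression model
$$Y=f_\rho(X)+e,\qquad \mathbb E(e\mid X)=0,$$
with an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^m$ from the law $\rho$ of $(X,Y)$. Here MCC amounts to minimizing the empirical risk of the loss
$$\phi_\sigma(u)=\sigma^2\big(1-\exp\{-u^2/(2\sigma^2)\}\big),$$
see [4]. This loss is not convex. It tends to $u^2/2$ as the scaling parameter $\sigma$ grows.

Hu [7] analyzed gradient descent for this risk in a reproducing kernel Hilbert space (RKHS). The analysis has two main ingredients: a bound for the norms of the iterates, and the projection of the last iterate onto the range of $Y$. Suppose that the approximation error is $O(\lambda^\beta)$, the logarithmic covering numbers are $O(\varepsilon^{-2p})$, and $\sigma$ is large. Then the squared error of the projected iterate is
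$$O\big(m^{-\min\{\beta/(\beta+p),\,\beta\}+\epsilon}\big)\quad\text{for every }\epsilon>0. \tag{1.1}$$

A minimax lower bound can only show that some problem is this hard. It leaves open whether the algorithm does much better on other problems with the same exponents. There are two reasons to ask. The analysis uses the projection to control the sample error, but gives it no credit for reducing the approximation error. It also treats the non-convexity purely as a source of error.

We show that both features can improve the exponent, on problems for which $\beta$ and $p$ are exact and the noise is not degenerate. Let $S$ be the sum of the step sizes. For $\sigma\ge S$ and $S$ up to almost $m$, the projection can reduce the bias term from $S^{-\beta}$ to about $S^{-\beta(2-\beta)}$, and on no problem can it do more. For symmetric noise and $S$ also at most $m^{1/(\beta+p)}$, this barrier persists down to $\sigma\approx S^{(1-\beta)/2}$, which is Hu's bound for the norms of the iterates. Just below that value, the bias term can fall to $S^{-1+o(1)}$. In the same setting, no $\sigma\ge12$ gives an error below order $S^{-1}$.

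Section 2 contains the assumptions and statements, and Section 3 relates them to earlier work. The proofs are in Section 4. The probability inequalities we quote are collected in the Appendix.

## 2. Preliminaries and main results

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with RKHS $\mathcal H_K$. We normalize so that $K(x,x)\le1$ and $|Y|\le1$. Then $\|f\|_\infty\le\|f\|_K$ and $|e|\le2$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_Kf=\int f(x)K_x\,d\rho_X$. The noise is called *symmetric* if $e$ and $-e$ have the same conditional law given $X$.

**Definition 1.** Let $\psi(u)=\phi_\sigma'(u)=u\exp\{-u^2/(2\sigma^2)\}$. With step sizes $0<\eta_t\le1$, the MCC iterates are $f_1=0$ and
$$f_{t+1}=f_t-\frac{\eta_t}{m}\sum_{i=1}^m\psi\big(f_t(x_i)-y_i\big)K_{x_i},\qquad 1\le t\le T. \tag{2.1}$$
We allow $\sigma=\infty$, meaning $\psi(u)=u$, which gives the least squares iterates $f^{ls}_t$. The projection of a function $f$ is $\hat f=\max\{-1,\min\{f,1\}\}$.

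Put $s_t=\sum_{k<t}\eta_k$ and $S=s_{T+1}$, and assume $S\ge1$. The parameters $T,\eta_t,\sigma$ may depend on $m$, $K$ and $\rho$, but not on the sample. Positive constants $c,C$, and the constants implicit in $\asymp$, depend only on $(K,\rho)$ unless stated otherwise.

**Assumption 1.** For some $0<\beta<1$, the approximation error satisfies
$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}\asymp\lambda^\beta,\qquad 0<\lambda\le1.$$
The minimizer is denoted by $f^\lambda$.

**Assumption 2.** For some $0<p<1$, we have $\mu_n\asymp n^{-1/p}$.

**Assumption 3.** For some $v>0$, we have $\operatorname{Var}(Y\mid X)\ge v$ almost surely.

A pair $(K,\rho)$ satisfying these assumptions is a *problem of type $(\beta,p)$*. It satisfies the hypotheses of [7], with covering exponent $\zeta=2p$ (Lemma 9). The lower bounds in Assumptions 1 and 2 exclude improvements of (1.1) that come merely from a poor choice of exponents.

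Throughout, we write
$$b=\beta(2-\beta),\qquad \bar m=m/\log^3m.$$
Note that $\beta<b<1$. We use two conditions on the scaling parameter.

**(A)** $\sigma\ge S$.

**(B)** $\sigma^2\ge\big(S^{1-\beta}+S^{1+p}/m\big)\log^4m$, and either the noise is symmetric or $\sigma^4\ge S$.

In [7, Theorem 2] one has $\eta_t=\eta t^{-\theta}$ and $\sigma^2\ge T^{(2+\beta)(1-\theta)}$, so (A) holds for all large $T$. Condition (B) permits much smaller scales. Our first theorem applies to each individual problem.

**Theorem 1.** *For every problem of type $(\beta,p)$, the following holds for all sufficiently large $m$.*

*(i) If $S\le\bar m$ and either (A) or (B) holds, then*
$$\mathbb E\|\hat f_{T+1}-f_\rho\|_\rho^2\ge c\Big(S^{-b}+\frac{S^p}{m}\Big), \tag{2.2}$$
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\ge c\Big(S^{-\beta}+\frac{S^p}{m}\Big). \tag{2.3}$$

*(ii) If $S>\bar m$ and (A) holds, then both expectations are at least $c\,\bar m^p/m$.*

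The exponent $b$ is attained by a single problem, which does not change with $m$.

**Theorem 2.** *For all $0<\beta,p<1$ there is a problem of type $(\beta,p)$, with noise uniform on $\{\pm1/2\}$, such that for all large $m$*
$$\mathbb E\|\hat f_{T+1}-f_\rho\|_\rho^2\le C\Big(S^{-b}+\frac{\min\{S,m\}^p}{m}\Big)\log^3m$$
*whenever (A) holds and $S^b\le\bar m$.*

**Corollary 1.** *Let $\alpha(u)=\max\{u/(u+p),\,1-p\}$. On every problem of type $(\beta,p)$, and for all parameters satisfying (A),*
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\ge m^{-\alpha(\beta)-o(1)},\qquad \mathbb E\|\hat f_{T+1}-f_\rho\|_\rho^2\ge m^{-\alpha(b)-o(1)}.$$
*The second exponent is attained on the problem of Theorem 2.*

The lower bounds follow by minimizing over $S$ in Theorem 1. For attainment, take $S\asymp m^{1/(b+p)}$ if $b+p\ge1$, and $S\asymp m^{(1-p)/b}$ otherwise. When $\beta+p\ge1$, the exponent in (1.1) is $\alpha(\beta)$. So under (A), any improvement of that exponent is due to the projection, and $\alpha(b)$ is its exact limit.

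The situation changes once the iterates can reach the non-convex part of the loss.

**Theorem 3.** *For all $0<\beta,p<1$ there is a problem of type $(\beta,p)$, with noise uniform on $\{\pm1/2\}$, that has the following property. Let $\eta_t\equiv1$, so that $S=T$. For each fixed $0<\gamma<1$, there are choices $T=m^{\gamma+o(1)}$ and $\sigma^2=T^{1-\beta+o(1)}$ such that, as $m\to\infty$,*
$$\mathbb E\|\hat f_{T+1}-f_\rho\|_\rho^2\le T^{-1+o(1)}+C\,\frac{T^p}{m}.$$
*For $\gamma=1/(1+p)$ the bound is $m^{-1/(1+p)+o(1)}$.*

The exponent $1/(1+p)$ is the one that (1.1) gives for targets inside $\mathcal H_K$. It exceeds $\alpha(b)$. By Corollary 1, MCC is therefore polynomially better on this problem than projected least squares descent with any stopping time.

The transition in $\sigma$ is sharp. Keep $T$ as in Theorem 3 with $\gamma=1/(1+p)$. Multiplying $\sigma$ by a suitable factor $m^{o(1)}$ makes (B) true, and raises the error from $T^{-1+o(1)}$ to at least $cT^{-b}$.

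Our last theorem shows that the term $T^{-1+o(1)}$ has the best possible exponent, and that the gain in Theorem 3 needs the projection.

**Theorem 4.** *Consider any problem of type $(\beta,p)$ with symmetric noise. If $\sigma\ge12$ and $S\le m^{1/(\beta+p)}$, then with probability at least $1/2$,*
$$\max_{t\le T+1}\|f_t\|_K^2\le CS^{1-\beta},\qquad \|f_{T+1}-f_\rho\|_\rho^2\ge cS^{-\beta},\qquad \|\hat f_{T+1}-f_\rho\|_\rho^2\ge cS^{-1}.$$

**Example 1.** Let $\beta=p=1/2$, and ignore factors $m^{o(1)}$. The bound (1.1) is $m^{-1/2}$. Under (A), the unprojected iterate does no better on any problem of this type, and the best rate of the projected iterate is exactly $m^{-3/5}$. On the problem of Theorem 3, a scale of order $m^{1/6}$ gives $m^{-2/3}$.

## 3. Discussions and comparison with related work

The projection was used for regularization schemes in [3, 20, 21]. Upper bounds for projected gradient descent appear in [7] and in the recent general theory of Schölpple, Liu and Steinwart [18]. These bounds are expressed through the approximation error of unprojected functions. Theorems 1 and 2 determine the largest gap in the exponent that this leaves, both for least squares descent and for MCC with a large scale.

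The minimax lower bounds of [2, 5, 20] concern the hardest member of a class, and do not restrict an algorithm on a given problem. The closest result for individual problems is due to Li, Gan, Shi and Lin [9]. They obtain exact learning curves of unprojected spectral algorithms, including gradient descent, under a regularity condition on the eigenfunctions. Inequality (2.3) is a lower bound of the same kind, without that condition and without exact constants, and we include it for comparison. Its bias term is in the spirit of converse results for regularization [15]. The monotonicity of the variance that we use for large $S$ is an idea from [9, 10].

Those results rest on spectral formulas for the error, which the projection destroys. Theorem 2 shows that the usual curve $S^{-\beta}+S^p/m$ can in fact fail after projection. We know of no earlier appearance of the exponent $\beta(2-\beta)$ in this setting.

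This exponent arises as follows. The projection helps only if most of the squared residual lies in tall spikes on a set of small measure. But the residual of gradient descent must correlate with the approximation error $f_\rho-f^\nu$ at a coarser scale $\nu$. That function is small in mean square and has limited height, so spikes on too small a set cannot supply the correlation. The best choice is $\nu=S^{-\beta}$.

For robust kernel gradient descent, the bounds in [6, 7] and the recent bounds of Meng, Mao and Guo [13] combine a least squares rate with a term that decreases in $\sigma$. Such bounds cannot detect an advantage over least squares. Theorem 3 exhibits one, with bounded noise and no contamination. Its mechanism is related to the classical effect of leverage points [17]: a few inputs force least squares to distort its fit everywhere else. MCC gives those inputs up, and the projection limits the cost of doing so. In our examples, (2.1) becomes a Perona–Malik diffusion [16] on a tree. The link between that diffusion and redescending losses is described in [1].

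The kernels in Theorems 2 and 3 are built for the purpose, and the scale in Theorem 3 is tuned to the problem. We do not claim these gains for standard kernels. For symmetric noise and $\sigma\ge12$, Theorem 4 shows that the exponent $1/(1+p)$ is optimal among choices with $S\le m^{1/(1+p)}$. We have not proved that it is optimal among all later stopping times when $\sigma$ is small.

## 4. Error estimations and proofs

Equip $\mathbb R^m$ with $\langle a,a'\rangle_m=\frac1m\sum_ia_ia_i'$, and use the same notation for functions evaluated at the sample. Let $\iota f=(f(x_i))_i$, so that $\iota^*a=\frac1m\sum_ia_iK_{x_i}$. Put
$$L_{\mathbf x}=\iota^*\iota,\qquad \Pi_k^t=\prod_{l=k}^t(I-\eta_lL_{\mathbf x}).$$
Both operators lie between $0$ and $I$. We use the elementary bounds
$$|\psi'|\le1,\qquad |u-\psi(u)|\le\frac{|u|^3}{2\sigma^2},\qquad \psi'(u)\ge1-\frac{3u^2}{2\sigma^2}\quad(|u|\le\sigma).$$
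In particular, $\psi'\ge1/2$ on $[-\sigma/2,\sigma/2]$. Finally, let
$$d(h)=\big\|\min\{|h|,1\}\big\|_\rho.$$
This functional is subadditive.

### 4.1. Deterministic estimates

**Lemma 1.** *For a problem of type $(\beta,p)$, the following hold.*

*(a) $\|f_t\|_K^2\le s_t$.*

*(b) $\|\hat f-f_\rho\|_\rho\ge\frac v2\,d(f-f_\rho)$ for every $f$.*

*(c) If $s\ge1$ and $\|f\|_K^2\le As^{1-\beta}$, then $\|f-f_\rho\|_\rho^2\ge c_As^{-\beta}$ and $d(f-f_\rho)^2\ge c_As^{-1}$, where $c_A>0$ depends also on $A$.*

*Proof.* (a) The empirical risk is nonnegative, is at most $1/2$ at zero, and has a 1-Lipschitz gradient. If $\nabla_k$ is its gradient at $f_k$, step $k$ lowers it by at least $\eta_k\|\nabla_k\|_K^2/2$. Hence
$$\sum_k\eta_k\|\nabla_k\|_K^2\le1. \tag{4.1}$$
Cauchy–Schwarz gives the claim, which is also [7, Lemma 2].

(b) Assumption 3 gives $|f_\rho|\le1-v/2$. So $|\hat f-f_\rho|\ge\min\{|f-f_\rho|,v/2\}$.

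(c) For $0<\delta\le1$,
$$\|f-f_\rho\|_\rho^2\ge\mathcal D(\delta/s)-A\delta s^{-\beta}\ge(c\delta^\beta-A\delta)s^{-\beta}.$$
Take $\delta$ small. The second claim follows because $|f-f_\rho|\le(1+\sqrt A)s^{(1-\beta)/2}$. ∎

**Lemma 2.** *If $h_t=0$ and $h_{k+1}=(I-\eta_kL_{\mathbf x})h_k+\eta_k\iota^*a_k$ for $t\le k\le T$, then*
$$\|h_{T+1}\|_K^2\le\sum_{k=t}^T\eta_k\|a_k\|_m^2.$$
*Consequently, (A) implies $\|f_{T+1}-f^{ls}_{T+1}\|_K^2\le12/S$.*

*Proof.* Since $\|\iota\|\le1$ and $\eta_k\le1$,
$$\|h_{k+1}\|_K^2-\|h_k\|_K^2\le2\eta_k\langle\iota h_k,a_k-\iota h_k\rangle_m+\eta_k\|a_k-\iota h_k\|_m^2\le\eta_k\|a_k\|_m^2.$$
For the consequence, take $h_k=f_k-f_k^{ls}$. Then $a_k=u_k-\psi(u_k)$, where $u_k=\iota f_k-y$. By Lemma 1(a), each coordinate $u$ of $u_k$ satisfies $u^2/(2\sigma^2)\le2/S\le2$. Thus $\phi_\sigma(u)\ge u^2/6$. The risk stays below $1/2$, so $\|u_k\|_m^2\le3$ and $\|a_k\|_m^2\le12/S^2$. ∎

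### 4.2. Reduction to a convex risk

Let $S_0\le S\le\bar m$, where $S_0$ is a sufficiently large constant, and assume (A) or (B). Put $\lambda=1/S$ and
$$Q(f)=\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2=\mathcal D(\lambda)+\|(L_K+\lambda)^{1/2}(f-f^\lambda)\|_K^2.$$
Define a feature map into $\mathcal H_K\oplus\mathbb R$ by
$$\Xi(x)=\Big((L_K+\lambda)^{-1/2}K_x,\ \mathcal D(\lambda)^{-1/2}(f^\lambda-f_\rho)(x)\Big).$$
Then $(f-f_\rho)(x)=\langle a_f,\Xi(x)\rangle$, where
$$a_f=\big((L_K+\lambda)^{1/2}(f-f^\lambda),\ \mathcal D(\lambda)^{1/2}\big),\qquad \|a_f\|^2=Q(f).$$
Let $\Sigma=\mathbb E\,\Xi\otimes\Xi$, and set
$$\Theta=\Big\|\frac1m\sum_i\Xi(x_i)\otimes\Xi(x_i)-\Sigma\Big\|,\qquad Z=\Big\|\frac1m\sum_i\psi(e_i)\Xi(x_i)\Big\|.$$
For all $f\in\mathcal H_K$, we then have
$$\big|\|f-f_\rho\|_m^2-\|f-f_\rho\|_\rho^2\big|\le\Theta Q(f),\qquad |\langle\psi(e),f-f_\rho\rangle_m|\le Z\sqrt{Q(f)}. \tag{4.2}$$
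Restriction to the first component gives
$$-\Theta(L_K+\lambda)\preceq L_{\mathbf x}-L_K\preceq\Theta(L_K+\lambda). \tag{4.3}$$

**Lemma 3.** *We have $\mathbb EZ^2\le C(S^{-1}+S^p/m)$. Each of the bounds*
$$\Theta\le C(\log m)^{-1/2},\qquad Z^2\le C\big(S^{-1}+S^p\log m/m\big)$$
*holds with probability at least $1-m^{-2}$.*

*Proof.* Assumption 1 gives $\|\Xi\|^2\le CS$. Assumption 2 gives
$$\operatorname{tr}\Sigma\le1+\sum_n\frac{\mu_n}{\mu_n+\lambda}\le CS^p.$$
Also $\mu_1/(\mu_1+1)\le\|\Sigma\|\le2$. For symmetric noise, $\mathbb E(\psi(e)\mid X)=0$. Otherwise its absolute value is at most $\sigma^{-2}\le S^{-1/2}$. In both cases $\|\mathbb E\,\psi(e)\Xi\|^2\le2/S$. This yields the bound on $\mathbb EZ^2$. The other bounds follow from Lemma 7 and $S\le\bar m$. ∎

Let $U=2\sqrt S$ under (A). Otherwise let $U=(S^{1-\beta}+S^{1+p}/m)^{1/2}\log m$. Let $\chi$ agree with $\psi$ on $[-U,U]$ and continue with slope one outside. All difference quotients of $\chi$ lie in $[1-\tau,1]$, where
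$$\tau=\frac{3U^2}{2\sigma^2}\le\frac{C}{\log^2S}\le\frac12. \tag{4.4}$$
Let $\tilde f_t$ be the iterates (2.1) with $\chi$ in place of $\psi$. They perform gradient descent on the convex risk
$$\mathcal R(f)=\frac1m\sum_i\int_{-e_i}^{f(x_i)-y_i}\chi(u)\,du.$$
The proof of Lemma 1(a) applies to them as well.

**Lemma 4.** *If $\Theta\le1/8$ and $1\le s_t\le S$, then*
$$\|\tilde f_t-f_\rho\|_\rho^2+s_t^{-1}\|\tilde f_t\|_K^2+|\mathcal R(\tilde f_t)|\le C(s_t^{-\beta}+Z^2). \tag{4.5}$$
*Moreover, $\tilde f_{T+1}=f_{T+1}$ with probability at least $1-2m^{-2}$.*

*Proof.* For $r=f-f_\rho$, the quantity $\mathcal R(f)+\langle\psi(e),r\rangle_m$ lies between $\|r\|_m^2/4$ and $\|r\|_m^2/2$. By (4.2),
$$\tfrac3{16}\|r\|_\rho^2-\tfrac\lambda{16}\|f\|_K^2-8Z^2\le\mathcal R(f)\le Q(f)+Z^2. \tag{4.6}$$
For any $g\in\mathcal H_K$, convexity and smoothness give the standard inequality
$$2\eta_k\big(\mathcal R(\tilde f_{k+1})-\mathcal R(g)\big)\le\|\tilde f_k-g\|_K^2-\|\tilde f_{k+1}-g\|_K^2.$$
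Sum over $k<t$, use that the risk decreases, and take $g=f^{1/s_t}$. We get
$$\mathcal R(\tilde f_t)+\frac{\|\tilde f_t\|_K^2}{4s_t}\le\mathcal R(g)+\frac{\|g\|_K^2}{s_t}\le2\mathcal D(1/s_t)+Z^2.$$
Together with (4.6) and $\lambda\le1/s_t$, this proves (4.5).

The two iterations coincide if $\max_t\|\tilde f_t\|_K+1\le U$. Under (A), this always holds by Lemma 1(a). Under (B), Lemma 3 and (4.5) give $\max_t\|\tilde f_t\|_K^2\le CU^2/\log m$ with the stated probability. Iterates with $s_t<1$ are covered by Lemma 1(a). ∎

### 4.3. The bias after projection

**Proposition 1.** *There are constants $\epsilon,S_0>0$ such that, in the setting of Section 4.2, the condition $S^p/m\le\epsilon^4S^{-b}$ implies*
$$\mathbb P\big\{d(\tilde f_{T+1}-f_\rho)^2\ge cS^{-b}\big\}\ge3/4.$$

*Proof.* We first choose $\epsilon$ small, and then $S_0$ large in terms of $\epsilon$. The constants $c,C$ below do not depend on either choice. Put
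$$F=\tilde f_{T+1},\qquad r=F-f_\rho,\qquad g=f^\nu\ \text{ with }\nu=S^{-\beta},\qquad u=f_\rho-g.$$
By Assumption 1,
$$\|u\|_\rho^2\le Q(g)\le CS^{-\beta^2},\qquad \|g\|_K+\|u\|_\infty\le CS^{\beta(1-\beta)/2}. \tag{4.7}$$

*Step 1: a good event.* Define the nonnegative variable
$$Z'=\sup_{\|a\|\le1}\Big\{\frac1m\sum_i|u(x_i)\langle a,\Xi(x_i)\rangle|-\int|u\,\langle a,\Xi\rangle|\,d\rho_X\Big\}.$$
Symmetrization and the contraction principle [8] give
$$\mathbb EZ'\le C\|u\|_\infty(\operatorname{tr}\Sigma/m)^{1/2}\le C\epsilon^2S^{-\beta/2},$$
because $b-\beta(1-\beta)=\beta$. Since $b<1$, Lemma 3 gives $\mathbb EZ^2\le C\epsilon^4S^{-b}$. By Markov's inequality and Lemma 3, with probability at least $3/4$,
$$\Theta\le\epsilon,\qquad Z\le\epsilon S^{-b/2},\qquad Z'\le\epsilon S^{-\beta/2}.$$
We work on this event. By (4.4) we may also assume $\tau\le\epsilon$. The right side of (4.5) is now at most $Cs_t^{-\beta}$. Using Lemma 1(c) and (4.2), we obtain
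$$Q(F)\le CS^{-\beta},\qquad \|r\|_m^2\ge cS^{-\beta}. \tag{4.8}$$

*Step 2: the direction of the last gradient.* Let $V_t=-\nabla\mathcal R(\tilde f_t)$. There are diagonal matrices $\Omega_t$ with entries in $[1-\tau,1]$ such that
$$V_{t+1}=(I-\eta_t\iota^*\Omega_t\iota)V_t.$$
It follows that
$$\|V_{t+1}\|_K^2\le\|V_t\|_K^2-\tfrac12\eta_t\|V_t\|_m^2. \tag{4.9}$$
For $s_t\ge1$, the descent inequality and (4.5) give
$$\sum_{k=t}^T\eta_k\|V_k\|_K^2\le2\big(\mathcal R(\tilde f_t)-\mathcal R(F)\big)\le Cs_t^{-\beta}. \tag{4.10}$$
Take $s_t\in[S/4,S/2]$. The norms $\|V_k\|_K$ do not increase, so $\|V_{T+1}\|_K^2\le CS^{-1-\beta}$.

For any $t\le T$, apply Lemma 2 to $h_k=V_k-\Pi_t^{k-1}V_t$, with $a_k=(I-\Omega_k)\iota V_k$. By (4.9),
$$\|V_{T+1}-\Pi_t^TV_t\|_K^2\le\tau^2\sum_{k=t}^T\eta_k\|V_k\|_m^2\le2\tau^2\|V_t\|_K^2.$$
Since $\Pi_t^T\succeq0$, this implies $\langle V_{T+1},V_t\rangle_K\ge-2\epsilon\|V_t\|_K^2$.

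Choose $t_0$ with $s_{t_0}\in[\epsilon S,2\epsilon S]$, and write $F=\tilde f_{t_0}+\sum_{t=t_0}^T\eta_tV_t$. We may assume $S^\beta\le\epsilon S$. Then (4.5) and (4.7) bound both $\|\tilde f_{t_0}\|_K$ and $\|g\|_K$ by $C(\epsilon S)^{(1-\beta)/2}$. With (4.10), we find
$$-\langle V_{T+1},F-g\rangle_K\le CS^{-\frac{1+\beta}2}(\epsilon S)^{\frac{1-\beta}2}+C\epsilon(\epsilon S)^{-\beta}\le C\epsilon^{\frac{1-\beta}2}S^{-\beta}. \tag{4.11}$$

*Step 3: the residual correlates with $u$.* The left side of (4.11) equals $\langle\chi(r-e),r+u\rangle_m$. Also
$$\chi(r(x_i)-e_i)=\omega_ir(x_i)-\psi(e_i)\quad\text{with }\omega_i\in[1/2,1].$$
By (4.2) and the definition of $Z'$,
$$\tfrac12\|r\|_m^2\le\int|ru|\,d\rho_X+(Z+Z')\sqrt{Q(F)}+Z\sqrt{Q(g)}+C\epsilon^{\frac{1-\beta}2}S^{-\beta}.$$
The two middle terms are at most $C\epsilon S^{-\beta}$, because $b+\beta^2=2\beta$. For small $\epsilon$, (4.8) therefore yields
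$$\int|ru|\,d\rho_X\ge cS^{-\beta}. \tag{4.12}$$

*Step 4: separating the spikes.* The set $\{|r|>1\}$ has measure at most $d(r)^2$. Split the integral over this set and its complement, and apply Cauchy–Schwarz to each part. By (4.7) and (4.8),
$$\int|ru|\,d\rho_X\le d(r)\big(\|u\|_\rho+\|u\|_\infty\|r\|_\rho\big)\le C\,d(r)\,S^{-\beta^2/2}.$$
Comparison with (4.12) gives $d(r)\ge cS^{-\beta+\beta^2/2}=cS^{-b/2}$. ∎

### 4.4. The variance after projection

Let $\xi_t$ be the least squares iterates computed from the noise alone:
$$\xi_1=0,\qquad \xi_{t+1}=(I-\eta_tL_{\mathbf x})\xi_t+\eta_t\iota^*e.$$
Put $S'=\min\{S,\bar m\}$ and $\lambda=1/S'$. Let $\mathcal A$ be the event $\{\Theta\le1/8\}$ for this value of $\lambda$. It depends only on $\mathbf x=(x_i)_i$. For $S'\ge S_0$, its probability is at least $1-m^{-2}$.

**Proposition 2.** *(a) Suppose that $S'\ge S_0$ and that the function $h$ depends on the sample only through $\mathbf x$. Then, on $\mathcal A$,*
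$$\mathbb E\big[d(h+\xi_{T+1})^2\mid\mathbf x\big]\ge cS'^p/m.$$

*(b) In the setting of Section 4.2, there is a function $\bar f$ depending only on $\mathbf x$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\tilde f_{T+1}-\bar f-\xi_{T+1}\|_\rho^2\big]\le C(\tau\log S)^2S^p/m.$$

*Proof.* We condition on $\mathbf x$ until the last step.

(a) We have $\xi_{T+1}=G(L_{\mathbf x})\iota^*e$, where for $0<z\le1$
$$G(z)=\frac{1-\prod_t(1-\eta_tz)}{z}\ge\frac{1-\exp(-Sz)}{z}\ge\frac1{z+\lambda}.$$
Fix $x$. Let $D$ be the difference of two conditionally independent copies of $\xi_{T+1}(x)$. Then
$$\mathbb ED^2\ge2vH(x),\qquad H(x):=\frac1m\langle K_x,L_{\mathbf x}(L_{\mathbf x}+\lambda)^{-2}K_x\rangle_K\le1.$$
The variable $D$ is a linear combination of independent centered variables, each bounded by $2$ and of variance at least $2v$. Hence $\mathbb ED^4\le(3+2/v)(\mathbb ED^2)^2$. The Paley–Zygmund inequality gives
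$$cH(x)\le\mathbb E\min\{D^2,1\}\le4\,\mathbb E\min\{(h+\xi_{T+1})(x)^2,1\}.$$
Let $(\tilde\mu_n,\varphi_n)$ be the eigenpairs of $L_{\mathbf x}$. Then
$$\int H\,d\rho_X=\frac1m\sum_n\frac{\tilde\mu_n}{(\tilde\mu_n+\lambda)^2}\langle L_K\varphi_n,\varphi_n\rangle_K.$$
If $\mu_n\ge3\lambda$, then (4.3) and the min-max principle give $\tilde\mu_n\ge\lambda$. For these $n$, (4.3) also gives $\langle L_K\varphi_n,\varphi_n\rangle_K\ge\tilde\mu_n/3$. There are at least $c\lambda^{-p}$ such indices, and each contributes at least $1/12$ to the sum.

(b) Let $\bar\chi_i(z)=\mathbb E[\chi(z-y_i)\mid x_i]$. Define $\bar f_1=0$ and
$$\bar f_{t+1}=\bar f_t-\eta_t\iota^*\big(\bar\chi_i(\bar f_t(x_i))\big)_i,\qquad \bar f=\bar f_{T+1}.$$
The difference $\Delta_t=\tilde f_t-\bar f_t$ satisfies
$$\Delta_{t+1}=(I-\eta_tL_{\mathbf x})\Delta_t+\eta_t\iota^*(e+\zeta_t+a_t).$$
Here $\|a_t\|_m\le\tau\|\Delta_t\|_m$, and
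$$\zeta_{t,i}=\bar\chi_i(\bar f_t(x_i))-\chi(\bar f_t(x_i)-y_i)-e_i.$$
Each $\zeta_{t,i}$ is a centered $\tau$-Lipschitz function of $y_i$. So for fixed $t$ these variables are independent and bounded by $2\tau$.

Define
$$\|h\|_*^2=\mathbb E\big[\|(L_{\mathbf x}+\lambda)^{1/2}h\|_K^2\mid\mathbf x\big],\qquad n_{\mathbf x}^2=\frac1m\operatorname{tr}\big(L_{\mathbf x}(L_{\mathbf x}+\lambda)^{-1}\big).$$
The filter defining $\xi_t$ is at most $\min\{S,1/z\}\le2/(z+\lambda)$. Thus $\|\xi_t\|_*\le2n_{\mathbf x}$.

For $0\le z\le1$ we have $z\exp(-sz)\le1/(1+s)$. Hence the singular values of $\eta_k(L_{\mathbf x}+\lambda)^{1/2}\Pi_{k+1}^t\iota^*$ are at most
$$\gamma_{k,t}\Big(\frac{\tilde\mu_n}{\tilde\mu_n+\lambda}\Big)^{1/2},\qquad \gamma_{k,t}=\eta_k\Big(\lambda+\frac1{1+s_{t+1}-s_{k+1}}\Big).$$
Comparison with an integral gives $\sum_{k\le t}\gamma_{k,t}\le\Gamma:=1+2\log(1+S)$. Now write
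$$\Delta_{t+1}-\xi_{t+1}=\sum_{k\le t}\eta_k\Pi_{k+1}^t\iota^*(\zeta_k+a_k).$$
Bound the terms in $\zeta_k$ by the Hilbert–Schmidt norm, and those in $a_k$ by the operator norm. For $M=\max_t\|\Delta_t-\xi_t\|_*$, this gives $M\le\tau\Gamma(4n_{\mathbf x}+M)$. By (4.4) we may assume $\tau\Gamma\le1/2$, so $M\le8\tau\Gamma n_{\mathbf x}$.

On $\mathcal A$ we have $L_K+\lambda\preceq2(L_{\mathbf x}+\lambda)$. Therefore $\mathbb E[\|h\|_\rho^2\mid\mathbf x]\le2\|h\|_*^2$ there, and
$$\mathbb E[\mathbf 1_{\mathcal A}n_{\mathbf x}^2]\le\frac2m\operatorname{tr}\big(L_K(L_K+\lambda)^{-1}\big)\le C\,\frac{S^p}m.$$
This proves (b). ∎

### 4.5. Lower bounds for the total error

**Proof of Theorem 1.** By Lemma 1(b), it suffices to bound $d(f_{T+1}-f_\rho)$ in the statements about the projection. If $S<S_0$, Lemma 1 bounds both errors below by a constant. So let $S\ge S_0$.

(i) By Proposition 2 and the subadditivity of $d$,
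$$\mathbb E\,d(\tilde f_{T+1}-f_\rho)^2\ge\big(c-C(\tau\log S)^2\big)S^p/m.$$
By (4.4), the bracket is at least $c/2$ when $S_0$ is large. Since $d\le1$, Lemma 4 lets us replace $\tilde f_{T+1}$ by $f_{T+1}$ at a cost of $2m^{-2}$. This proves the term $S^p/m$ in both (2.2) and (2.3).

If $S^p/m>\epsilon^4S^{-b}$, then (2.2) follows at once. Otherwise it follows from Proposition 1 and Lemma 4. For (2.3), we may likewise assume $S^p/m\le S^{-\beta}$. Then $\mathbb EZ^2\le CS^{-\beta}$. By Markov's inequality and Lemma 4, $\|f_{T+1}\|_K^2\le CS^{1-\beta}$ with probability at least $1/2$. Lemma 1(c) completes this part.

(ii) The function $f_{T+1}^{ls}-\xi_{T+1}$ depends only on $\mathbf x$. Proposition 2(a) gives $\mathbb E\,d(f^{ls}_{T+1}-f_\rho)^2\ge c\,\bar m^p/m$. By Lemma 2,
$$d(f_{T+1}-f_{T+1}^{ls})^2\le12/\bar m=o(\bar m^p/m).$$
Subadditivity finishes the proof. ∎

**Proof of Theorem 4.** As in [7, Proposition 1], we follow the distance from the iterates to $f^\lambda$, with $\lambda=1/S$. A pointwise inequality replaces the comparison with least squares.

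Put $r^*=f^\lambda-f_\rho$. Let $\vartheta:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-3,3]$, and zero outside $[-4,4]$. For $r=f-f_\rho$, define
$$G_f(x,y)=\mathbf 1_{\{|r^*|\le1\}}\big\{\vartheta(r)\psi(r-e)(r-r^*)+r^{*2}\big\}.$$
We claim that
$$\psi(r-e)(r-r^*)\ge G_f-3r^{*2}. \tag{4.13}$$
If $|r^*|\le1$, this holds because the left side is nonnegative for $|r|\ge3$. If $|r^*|>1$, the left side is at least $-(r^*-e)^2/4\ge-9r^{*2}/4$.

For $|r|\le4$, symmetry and $\sigma\ge12$ give $\mathbb E[\psi(r-e)\mid x]=\omega r$ with $\omega\in[1/2,1]$. So on $\{|r^*|\le1\}$,
$$\mathbb E[G_f\mid x]\ge\tfrac14\vartheta(r)r^2+\tfrac12r^{*2},\qquad G_f^2\le C\big(\vartheta(r)r^2+r^{*2}\big).$$
Thus $\mathbb EG_f^2\le C\,\mathbb EG_f$. Moreover, $G_f$ is bounded and Lipschitz in $f(x)$, with absolute constants.

Let $A\ge1$, and apply Lemmas 8 and 9 on the ball $\|f\|_K^2\le AS^{1-\beta}$. Since $m\ge S^{\beta+p}$, with probability at least $3/4$ we have
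$$\frac1m\sum_iG_f(x_i,y_i)\ge-CA^{p/(1+p)}S^{-\beta}$$
throughout the ball. With probability at least $3/4$, we also have $\|r^*\|_m^2\le4\mathcal D(\lambda)$.

Work on both events, and suppose that $f_1,\dots,f_t$ lie in the ball. By (4.13), $\langle\nabla_k,f_k-f^\lambda\rangle_K\ge-CA^{p/(1+p)}S^{-\beta}$ for $k\le t$. Expanding the squares and using (4.1) gives
$$\|f_{t+1}-f^\lambda\|_K^2\le\|f^\lambda\|_K^2+CA^{p/(1+p)}S^{1-\beta}+1.$$
For a sufficiently large constant $A$, the iterate $f_{t+1}$ is therefore in the ball too. Induction proves the norm bound, and Lemma 1(b),(c) gives the other two claims. ∎

### 4.6. Kernels built on trees

Both examples come from one construction. Let $\mathcal X\subset[-1,1]$ consist of $0$, the points $a_j=1/(j+1)$ for $j\ge0$, and the points $a_n'=-1/n$ for $n\ge1$. Put $W_j=2^{(1-\beta)j/2}$.

For $j\ge1$, choose a *parent* $\pi(j)\in\{0,\dots,j-1\}$ and a *height* $h_j>0$ such that
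$$h_j\le W_{\pi(j)}/2,\qquad h_j/W_{\pi(j)}\to0,\qquad \sum_j2^{-\beta j}h_j^{-2}<\infty. \tag{4.14}$$
Set $h_0=1/2$ and $\pi(0)=-1$. Let $\mathcal H_K$ consist of the functions
$$f(a_0)=h_0z_0,\qquad f(a_j)=h_j(z_j-z_{\pi(j)})\ \ (j\ge1),\qquad f(a_n')=z_n',\qquad f(0)=0,$$
for which
$$\|f\|_K^2=\sum_jW_j^2z_j^2+\sum_n\log(n+2)\,z_n'^2<\infty.$$
By (4.14), $K(x,x)\le1$, and $K(x,x)\to0$ as $x\to0$. So $K$ is a Mercer kernel.

Give $a_j$ and $a_n'$ the masses
$$q_j=\kappa2^{-\beta j}h_j^{-2},\qquad q_n'=\kappa'n^{-1/p}\log(n+2),$$
where $\kappa,\kappa'$ make each family sum to $1/2$. Let $f_\rho(a_0)=1/2$ and $f_\rho=0$ elsewhere. Let $e$ be uniform on $\{\pm1/2\}$ and independent of $X$.

Write $N_j$ for the number of samples at $a_j$, and put
$$g_j=q_jh_j^2=\kappa2^{-\beta j},\qquad \tilde g_j=N_jh_j^2/m.$$
If $w_j=1-z_j$ and $w_{-1}=0$, then $(f_\rho-f)(a_j)=h_j(w_j-w_{\pi(j)})$ for all $j\ge0$.

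**Lemma 5.** *This problem has type $(\beta,p)$. For every sequence with $w_{-1}=0$, and uniformly in $0\le J\le\infty$,*
$$\sum_{j=0}^Jg_j(w_j-w_{\pi(j)})^2\asymp\sum_{j=0}^Jg_jw_j^2. \tag{4.15}$$
*For $2\le\sigma\le\infty$, we also have*
$$\sum_nq_n'\,\mathbb Ef_{T+1}(a_n')^2\le C\min\{S,m\log m\}^p/m. \tag{4.16}$$

*Proof.* The upper bound in (4.15) follows from $\sum_{k>j}g_k\le Cg_j$. For the lower bound, sum the increments along the path to the root:
$$\sqrt{g_j}\,|w_j|\le\sum_{l=0}^j2^{-\beta(j-l)/2}\sqrt{g_l}\,|w_l-w_{\pi(l)}|.$$
Then apply Young's convolution inequality.

Take $J$ with $2^J\asymp1/\lambda$. The choice $z_j=\mathbf 1_{\{j\le J\}}$, $z'=0$, gives $\mathcal D(\lambda)\le C\lambda^\beta$. By (4.15),
$$\mathcal D(\lambda)\ge\min_w\big\{cg_Jw^2+\lambda W_J^2(1-w)^2\big\}\ge c\lambda^\beta.$$

The operator $L_K$ splits over the two families of points. On the second family its eigenvalues are $\kappa'n^{-1/p}$. On the first, $z_0=\dots=z_J=0$ implies $\|f\|_\rho^2\le C2^{-J}\|f\|_K^2$. So the first family has only $O(\log(2/\lambda))$ eigenvalues above $\lambda$, and Assumption 2 holds. Assumption 3 is clear.

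For any point that carries $N\ge1$ samples, let $\Psi(u)$ be the average of $\psi(u-e_i)$ over those samples. On $[-1/2,1/2]$, this function has slope in $[1/2,1]$ and a unique zero $\bar e$. Moreover,
$$|\bar e|\le2|\Psi(0)|,\qquad \mathbb E[\bar e^2\mid N]\le1/N. \tag{4.17}$$
At $a_n'$, the iteration is
$$z_n'\leftarrow z_n'-\frac{\eta_tN}{m\log(n+2)}\Psi(z_n').$$
It moves monotonically from $0$ toward $\bar e$, so
$$|z_n'|\le\min\Big\{1,\frac{SN}{m\log(n+2)}\Big\}|\bar e|.$$
For a binomial count, $\mathbb E[\mathbf 1_{\{N\ge1\}}/N]\le\min\{1,2/(mq_n')\}$. Hence
$$q_n'\,\mathbb Ez_n'^2\le m^{-1}\min\{2,\ mq_n',\ \kappa'Sn^{-1/p}\}.$$
Summing over $n$ proves (4.16). ∎

On the first family of points, gradient descent is a diffusion. The next lemma gives its maximum principle and its spectral gap.

**Lemma 6.** *Suppose that $N_j\ge mq_j/2$ and $\omega_j\in[1/2,1]$ for $0\le j\le J$. On vectors $(w_0,\dots,w_J)$, with $w_{-1}=0$, define*
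$$(Mw)_j=W_j^{-2}\Big[\omega_j\tilde g_j(w_j-w_{\pi(j)})+\sum_{k\le J:\ \pi(k)=j}\omega_k\tilde g_k(w_j-w_k)\Big].$$
*For $0<\eta\le1$, the matrix $I-\eta M$ has nonnegative entries and row sums at most one. With respect to $\|w\|_W^2=\sum_jW_j^2w_j^2$, the matrix $M$ is self-adjoint and $c2^{-J}I\preceq M\preceq I$.*

*Proof.* By (4.14) and $\sum_jN_j\le m$,
$$W_j^{-2}\Big(\tilde g_j+\sum_{k:\ \pi(k)=j}\tilde g_k\Big)\le\frac14. \tag{4.18}$$
This gives the first claim. Next,
$$\langle Mw,w'\rangle_W=\sum_{j\le J}\omega_j\tilde g_j(w_j-w_{\pi(j)})(w_j'-w'_{\pi(j)}).$$
The upper bound on $M$ follows from (4.18). The lower bound follows from (4.15) and $g_j=\kappa2^{-j}W_j^2$. ∎

### 4.7. Attaining the exponents

**Proof of Theorem 2.** Take
$$\pi(j)=\lfloor\beta j\rfloor,\qquad h_j=W_{\pi(j)}/(j+1),\qquad j\ge1.$$
Then (4.14) holds, the number of children of a node is uniformly bounded, and $q_j\asymp(j+1)^22^{-bj}$. By Lemma 2, we may replace $f_{T+1}$ by $f_{T+1}^{ls}$ at a cost of $C/S$. The points $a_n'$ are covered by (4.16).

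Let $J$ be the largest integer with $2^J\le S/(A\log m)$, where $A$ is a large constant. If $J<0$, the asserted bound is trivial. Otherwise $J\le C\log m$. After projection, the points $a_j$ with $j>J$ contribute at most
$$4\sum_{j>J}q_j\le CS^{-b}\log^3m.$$
For $j\le J$ we have $mq_j\ge cmS^{-b}\ge c\log^3m$. By Chernoff's bound, $N_j\ge mq_j/2$ for all these $j$, outside an event of probability $C/m$. The projected error is bounded, so we may disregard that event.

Split $f_{T+1}^{ls}$ into $\xi_{T+1}$ and the iterate computed from noiseless labels. The vector $\iota\xi_{T+1}$ is the image of $(e_i)_i$ under a contraction depending only on $\mathbf x$. Testing it against the normalized indicator of $\{i:x_i=a_j\}$ gives
$$N_j\,\mathbb E[\xi_{T+1}(a_j)^2\mid\mathbf x]\le1/4.$$
So the noise contributes at most $C(J+1)/m$ on the nodes $j\le J$.

For the noiseless iterate, the coordinates $w_j=1-z_j$ start at one. By (4.18), each step replaces $w_j$ by a convex combination of itself and its neighbors. Hence all coordinates stay in $[0,1]$. Let $M$ be as in Lemma 6 with $\omega_j=1$, and put
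$$P_j=\sum_{k>J:\ \pi(k)=j}\tilde g_k,\qquad \bar w=M^{-1}(W_j^{-2}P_j)_{j\le J}.$$
The vector $\bar w$ is nonnegative, because $M^{-1}=\sum_{l\ge0}(I-M)^l$. The first $J+1$ coordinates satisfy, entrywise,
$$w^{(t+1)}\le(I-\eta_tM)w^{(t)}+\eta_tM\bar w.$$
By induction,
$$0\le w^{(T+1)}\le\prod_t(I-\eta_tM)\mathbf 1+\bar w.$$
The first term on the right has squared $W$-norm at most $CS\exp(-cS2^{-J})$. Since $S\le m^{1/b}$, this is at most $C/m$ when $A$ is large.

For the second term, (4.15) gives
$$c\sum_{j\le J}g_j\bar w_j^2\le\langle M\bar w,\bar w\rangle_W=\sum_{j\le J}P_j\bar w_j.$$
Thus $\sum_jg_j\bar w_j^2\le C\sum_jP_j^2/g_j$. Using $\mathbb E\tilde g_k^2\le g_k^2+g_kh_k^2/m$, we get
$$\mathbb E\sum_{j\le J}\frac{P_j^2}{g_j}\le C\sum_{k>J}\frac{g_k^2+g_kh_k^2/m}{g_{\pi(k)}}\le C\sum_{k>J}\Big(2^{-bk}+\frac1{m(k+1)^2}\Big)\le C\Big(2^{-bJ}+\frac1m\Big).$$
By (4.15), the noiseless error on the nodes $j\le J$ has the same bound. Adding the contributions proves the theorem. ∎

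**Proof of Theorem 3.** Take the path $\pi(j)=j-1$, with
$$h_j=\tfrac12W_{(k-1)^2}\qquad\text{for }k^2\le j<(k+1)^2,\quad k\ge1.$$
Then (4.14) holds, the heights are nondecreasing, and
$$c2^{-j}\le q_j\le C2^{-j+4\sqrt j}.$$
Let $J$ be the largest perfect square with $2^J\le m^\gamma$, and choose
$$T=J^22^J,\qquad \sigma=h_J/J^3.$$
We have $J\sim\gamma\log_2m$, $T=m^{\gamma+o(1)}$ and $\sigma^2=T^{1-\beta+o(1)}$. The heights jump at $J$: we have $h_{J-1}/h_J\le C2^{-(1-\beta)\sqrt J}$, and so $h_{J-1}=o(\sigma)$. We will show that the algorithm fits the nodes before $J$ and gives up node $J$.

Let $\Psi_j$ and $\bar e_j$ be the quantities in (4.17) at $a_j$. For $j\le J+1$ we have $mq_j\ge cm^{1-\gamma}$. By the Chernoff and Hoeffding bounds, outside an event of probability $C/m$,
$$\frac{q_j}2\le\frac{N_j}m\le2q_j,\qquad \bar e_j^2\le\frac{C\log m}{mq_j},\qquad j\le J+1. \tag{4.19}$$
We work on this event. Put $z_{-1}=1$ and $r_j=(f-f_\rho)(a_j)=h_j(z_j-z_{j-1})$. Iteration (2.1) reads
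$$z_j\leftarrow z_j-W_j^{-2}(I_j-I_{j+1}),\qquad I_j=\frac{N_j}mh_j\Psi_j(r_j).$$

*Step 1: node $J$ hardly moves.* Since $|\psi|\le\sigma$ and $h_{J+1}=h_J$, at every step $|I_J|+|I_{J+1}|\le Cg_JJ^{-3}$. Therefore
$$W_{J-1}^{-2}\sum_{t\le T}\big(|I_J^{(t)}|+|I_{J+1}^{(t)}|\big)\le C/J. \tag{4.20}$$
In particular, $|z_J|\le C/J$ throughout.

*Step 2: the earlier nodes stay in the convex region.* For $0\le j<J$, now put
$$z_j^*=1+\sum_{l=0}^j\bar e_l/h_l,\qquad w_j=z_j^*-z_j,\qquad w_{-1}=0.$$
By (4.19), $z_j^*=1+o(1)$ uniformly in $j$. Also $r_j-\bar e_j=-h_j(w_j-w_{j-1})$.

Suppose that $\|w\|_\infty\le2$. Then all residuals at these nodes are at most $4h_{J-1}+1\le\sigma/2$ in absolute value. So $I_j=-\omega_j\tilde g_j(w_j-w_{j-1})$ with $\omega_j\in[1/2,1]$, and
$$w^{(t+1)}=(I-M_t)w^{(t)}-W_{J-1}^{-2}I_J^{(t)}\,\mathbf e_{J-1}. \tag{4.21}$$
Here $M_t$ is a matrix from Lemma 6 on the nodes $0,\dots,J-1$, and $\mathbf e_{J-1}$ is the last coordinate vector. The matrices $I-M_t$ do not increase the supremum norm. By (4.20) and induction, $\|w\|_\infty\le1+o(1)$ at all times. Hence (4.21) is always valid.

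*Step 3: the samples at $a_J$ lose their influence.* By Lemma 6, a product of at least $T/2$ of the matrices $I-M_t$ maps a vector of supremum norm at most $2$ to one of supremum norm at most $CW_J\exp(-cJ^2)$. By (4.20), the forcing in (4.21) contributes at most $C/J$. So for $t>T/2$ we have $z_{J-1}=1+o(1)$, while $z_J=o(1)$.

At these times, every residual at $a_J$ has absolute value at least $h_J/2=J^3\sigma/2$. Since $|\psi(u)|\le\sigma\exp\{-u^2/(4\sigma^2)\}$, it follows that
$$|I_J^{(t)}|\le Cg_J\exp(-J^6/16).$$

*Step 4: the final error.* Apply (4.21) again over the last $T/2$ steps. For large $m$,
$$\|w^{(T+1)}\|_\infty\le CW_J\exp(-cJ^2)+CJ^2\exp(-J^6/16)\le1/m.$$
With (4.19), this gives
$$\sum_{j<J}q_jr_j^2\le2\sum_{j<J}q_j\bar e_j^2+\frac C{m^2}\le\frac{C\log^2m}m\le C\,\frac{T^p}m.$$
After projection, the nodes $j\ge J$ contribute at most $4\sum_{j\ge J}q_j=T^{-1+o(1)}$. The points $a_n'$ contribute at most $CT^p/m$ by (4.16), and the exceptional event contributes $C/m$. ∎

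## 5. Appendix

The first lemma collects two Bernstein inequalities. For the vector bound, see [19, Lemma 2]. For the operator bound, see [14] and the appendix of [5].

**Lemma 7.** *Let $\Xi_1,\dots,\Xi_m$ be i.i.d. in a separable Hilbert space, with $\|\Xi_i\|\le B$ and $\Sigma=\mathbb E\,\Xi_1\otimes\Xi_1\ne0$. For $0<\delta\le1/2$, put $\ell=\log(2/\delta)$ and $\ell'=\ell\log(6\operatorname{tr}\Sigma/\|\Sigma\|)$. With an absolute constant $C$, each of the following holds with probability at least $1-\delta$:*
$$\Big\|\frac1m\sum_i\Xi_i-\mathbb E\,\Xi_1\Big\|\le C\Big(\frac{B\ell}m+\sqrt{\frac{\ell\operatorname{tr}\Sigma}m}\Big),$$
$$\Big\|\frac1m\sum_i\Xi_i\otimes\Xi_i-\Sigma\Big\|\le C\Big(\frac{B^2\ell'}m+\sqrt{\frac{B^2\|\Sigma\|\ell'}m}\Big).$$

Let $\mathcal N(\mathcal G,\varepsilon)$ be the covering number of $\mathcal G$ in the norm $\|\cdot\|_m$. The next inequality originates in [21]. It is a special case of the version stated in [11] and in [7, Lemma 4].

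**Lemma 8.** *Let $B\ge1$, $a\ge B^2$ and $0<p<1$. Suppose that every $G\in\mathcal G$ satisfies $\|G\|_\infty\le B$ and $\mathbb EG^2\le B\,\mathbb EG$. Suppose also that $\mathbb E\log\mathcal N(\mathcal G,\varepsilon)\le a\varepsilon^{-2p}$ for all $\varepsilon>0$. Then, with probability at least $3/4$,*
$$\frac1m\sum_iG(x_i,y_i)\ge\frac12\mathbb EG-C_{B,p}\Big\{\Big(\frac am\Big)^{1/(1+p)}+\frac1m\Big\}\qquad\text{for all }G\in\mathcal G.$$

The passage from eigenvalues to covering numbers is standard. We include the short argument.

**Lemma 9.** *Under Assumption 2, the unit ball $\mathcal B_1$ of $\mathcal H_K$ satisfies $\mathbb E\log\mathcal N(\mathcal B_1,\varepsilon)\le C\varepsilon^{-2p}$ for all $\varepsilon>0$.*

*Proof.* The set $\iota\mathcal B_1$ is an ellipsoid whose squared semi-axes are the eigenvalues $\tilde\mu_n$ of $L_{\mathbf x}$. Discard the semi-axes of length at most $\varepsilon/2$. By volume comparison, the remaining ellipsoid has an $\varepsilon/2$-net of size at most $\prod_n6\sqrt{\tilde\mu_n}/\varepsilon$, where the product runs over the retained axes. Hence
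$$\log\mathcal N(\mathcal B_1,\varepsilon)\le\tfrac12\log\det(I+36\varepsilon^{-2}L_{\mathbf x}).$$
By concavity, the expectation is at most $\frac12\sum_n\log(1+36\mu_n/\varepsilon^2)\le C\varepsilon^{-2p}$. ∎
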